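# An Explicit and Order-Optimal Threshold for the $n$-Coherence of BESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian estimator of sample size (BESS) of Bi and Ji relies on $n$-coherence: when the evidence $e$ exceeds the margin $\theta^*$, the posterior confidence should grow with the sample size $n$. For binary and count outcomes, this was known only beyond an unspecified $n_{\min}$. We prove it for all $n\ge K/(e-\theta^*)$ with an explicit $K$. For a two-arm binary trial, $K$ depends only on the priors and equals $4.5$ for Jeffreys priors. The result covers all proper conjugate priors, margins of either sign, unequal allocation and linear contrasts of several arms. For binary trials with any common prior, the order $1/(e-\theta^*)$ cannot be improved. We also find the leading term of $n_{\min}$ for general exponential families and smooth priors, and show that the existing numerical search can underestimate $n_{\min}$ by an arbitrarily large factor.

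## 1 Introduction

### 1.1 Motivation

Bi and Ji (2024), cited below as [BJ], plan a clinical trial by fixing the treatment effect $e$ that might be observed. They then increase $n$ until the posterior probability that the true effect exceeds $\theta^*$ reaches a target. An investigator will read the answer as "this many patients or more will suffice." That reading needs monotonicity in $n$.

Monotonicity can fail, because the influence of the prior and the skewness of the posterior both fade as data accumulate. We therefore ask how large $n$ must be, in terms of the gap $\delta=e-\theta^*$, to rule out a later loss of confidence.

### 1.2 Review of Monotonicity Results

The closest results are those of [BJ]. Their Theorem 3 gives a formula for the normal model. For binary and count outcomes, their Theorems 2 and 4 and Propositions 1–3 have the following form.

> **Statement 1:** There is some $n_{\min}$ beyond which confidence increases with $n$.

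No bound on $n_{\min}$ is given. Their Theorem 2 treats the least favorable control rate in a binary trial and assumes a common prior for the two arms. The threshold in its proof also depends on a preset maximum sample size.

Sharp results exist for a single distribution. Pinelis (2020) determines when the probability that a gamma variable exceeds its mean by a fixed amount is monotone in the shape. Arab et al. (2021), Wiklund (2023) and Portnoy et al. (2024) study related questions for the beta family. Yu (2017) compares positively weighted gamma sums as the weights change. Hart and Rinott (2022) study posterior probabilities averaged over the data. None of these provides a threshold for a difference of two posterior variables with the observed means held fixed.

### 1.3 Main Idea

For a binary trial with priors $\mathrm{Beta}(a_j,b_j)$, $j=0,1$, we obtain the following.

> **Statement 2:** Whatever the control rate, confidence increases strictly with $n$ once $n\delta\ge\max(a_0,b_0)+\max(a_1,b_1)+7/2$.

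The proof follows the velocity of a posterior quantile as $n$ changes. Such velocities are familiar from gradient estimation (Figurnov et al., 2018; Jankowiak and Obermeyer, 2018). The new step is a pointwise inequality comparing this velocity with that of a normal posterior. The inequality can be summed over arms, and an exponential test function cancels its unbounded error term exactly.

Section 2 sets up the model and Section 3 states the results. Section 4 compares them with the numerical search of [BJ], Section 5 treats a dose optimization trial, and Section 6 concludes. Proofs are in the Appendix.

## 2 Probability Model

Arms $j=0,1$ have $n$ patients each, true means $\theta_j$ and observed means $\bar y_j$. Boundary values of $\bar y_j$ are allowed. We treat $n>0$ as real and hold the $\bar y_j$ fixed. Except in Theorem 3, the priors are independent and as in Table 1, with $a_j,b_j>0$.

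| Outcome | Prior | Posterior | $\kappa_j$ |
|---|---|---|---|
| Binary | $\mathrm{Beta}(a_j,b_j)$ | $\mathrm{Beta}(a_j+n\bar y_j,\ b_j+n(1-\bar y_j))$ | $\max(a_j,b_j)$ |
| Count | $\mathrm{Gamma}(a_j,b_j)$ | $\mathrm{Gamma}(a_j+n\bar y_j,\ b_j+n)$ | $a_j+b_j\bar y_j$ |

*Table 1: Models and the constants $\kappa_j$. The second gamma parameter is a rate.*

The hypotheses are $H_0:\theta_1-\theta_0\le\theta^*$ and $H_1:\theta_1-\theta_0>\theta^*$. We assume their prior masses $C_0,C_1$ are positive. Let
$$e=\bar y_1-\bar y_0,\qquad \delta=e-\theta^*>0,\qquad \xi(n)=\Pr(\theta_1-\theta_0>\theta^*\mid \bar y_0,\bar y_1,n).$$
BESS reweights the prior so that $H_1$ has probability $q\in(0,1)$. Its confidence is
$$\frac{qC_0\,\xi(n)}{qC_0\,\xi(n)+(1-q)C_1\{1-\xi(n)\}}.$$
This is a fixed, strictly increasing function of $\xi(n)$, so it suffices to study $\xi$.

For binary outcomes, let $\underline\xi(n)$ be the minimum of $\xi(n)$ over all $(\bar y_0,\bar y_1)\in[0,1]^2$ with difference $e$. As in the proof of [BJ, Theorem 2], this set of pairs does not change with $n$.

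Let $n_{\min}$ be the least positive integer such that $\xi(n+1)\ge\xi(n)$ for all integers $n\ge n_{\min}$. Define $n^*_{\min}$ in the same way from $\underline\xi$.

## 3 Conditions and Properties of $n$-Coherence

### 3.1 Condition: An Explicit Threshold

**Theorem 1.** *For both models in Table 1, $\xi'(n)>0$ whenever*
$$n\ \ge\ n_0:=\frac{\kappa_0+\kappa_1+7/2}{e-\theta^*}.\tag{1}$$
*More generally, take finitely many independent arms from Table 1, with $\rho_jn$ patients in arm $j$, where $\rho_j>0$. Let $S=\sum_j\omega_j\theta_j$ with $\omega_j\neq0$. Suppose $\delta=\sum_j\omega_j\bar y_j-\theta^*>0$ and $\Pr(S\le\theta^*)>0$. Then the posterior probability of $S>\theta^*$ has a positive derivative in $n$ whenever*
$$n\delta\ \ge\ \Big(\max_j\frac{|\omega_j|}{\rho_j}\Big)\sum_j\Big(\kappa_j+\frac74\Big).\tag{2}$$

The proof is in Appendices A.1–A.3. For a one-arm trial, (2) reads $n\delta\ge\kappa+7/4$.

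For binary outcomes, $n_0$ does not involve the control rate. This gives an explicit form of [BJ, Theorem 2] that needs neither a common prior nor a maximum sample size.

**Corollary 1.** *For binary outcomes, $\underline\xi$ is strictly increasing on $[n_0,\infty)$. In particular, $n^*_{\min}\le\lceil n_0\rceil$.*

To see this, let $n'>n\ge n_0$ and choose a pair of means attaining the minimum at $n'$, which exists by compactness. For that pair, $\underline\xi(n')=\xi(n')>\xi(n)\ge\underline\xi(n)$. The argument also applies to any fixed grid of control rates.

### 3.2 Property: Sharpness

We next show that the dependence on the gap and on the prior is necessary.

**Theorem 2.** *Consider binary outcomes with fixed priors.*

*(i) If $0<\tau<a_1+b_0-1/3$, there is a sequence of pairs $(e,\theta^*)$ with $\delta\to0$ and $n^*_{\min}>\tau/\delta$.*

*(ii) For every common prior, there are $\tau>0$ and a sequence of pairs with $0<\theta^*<e$, $\delta\to0$ and $n^*_{\min}>\tau/\delta$.*

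The proof is in Appendix A.4. The sequence in (i) has negative margins. For a common $\mathrm{Beta}(a,a)$ prior, Corollary 1 and part (i) give
$$2a-\frac13\ \le\ \limsup_{\delta\to0}\ \sup_e\ \delta\,n^*_{\min}\ \le\ 2a+\frac72 .$$
For these priors, the numerator in (1) is thus optimal up to an absolute additive constant.

### 3.3 Property: The Leading Term for General Models

When the observed means are fixed and interior, we can identify the constant exactly, without conjugacy or prior independence.

**Theorem 3.** *Let the outcomes follow a natural exponential family with an open interval of means and variance function $V$. Fix $\bar y_0,\bar y_1$ in that interval. Let $(\theta_0,\theta_1)$ have any proper prior with a positive $C^3$ density $p$ near $(\bar y_0,\bar y_1)$. Put $V_j=V(\bar y_j)$, $V_j'=V'(\bar y_j)$ and*
$$P_j=V_j\,\partial_j\log p(\bar y_0,\bar y_1)+V_j',\qquad B=P_1-P_0-\frac{V_1V_1'-V_0V_0'}{3(V_0+V_1)}.$$
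*As $\delta\downarrow0$,*
$$n_{\min}=\begin{cases}B/\delta+O(1),&B>0,\\ O(\delta^{-1/2}),&B=0,\\ O(1),&B<0.\end{cases}$$

The proof is in Appendix A.5. In Table 1, $P_j=a_j(1-\bar y_j)-b_j\bar y_j$ for binary outcomes and $P_j=a_j-b_j\bar y_j$ for counts. The factor $1/3$ is the skewness correction known from gamma and beta medians (Chen and Rubin, 1986; Kerman, 2011).

### 3.4 Property: Zero Margin

For a superiority test without a margin, no threshold is needed.

**Proposition 1.** *In either model of Table 1, suppose the arms have a common prior and $\theta^*=0<e$. Then $\xi'(n)>0$ for every $n>0$.*

The proof is in Appendix A.6. By Theorem 2(ii), the binary statement does not extend to all positive margins for any common prior.

## 4 Comparison with the Numerical Search

After one check at the maximum sample size, Nmin Algorithm 1 of [BJ] returns the first $n$ with $\xi(n+1)\ge\xi(n)$. The following example shows that confidence can fall again later.

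Take binary outcomes, uniform priors, $\bar y_1=h$ and $\bar y_0=2h$. At the limiting margin $\theta^*=e=-h$, for a fixed integer $n\ge1$ and $h\downarrow0$,
$$\xi(n)=\frac12+h\left\{\frac{(n+1)^2}{2n+1}-\frac n2\sum_{i=n+1}^{2n+1}\frac1i\right\}+o(h).$$
The first term in braces is the integral of the squared $\mathrm{Beta}(1,n+1)$ density, and comes from $\Pr(-h<\theta_1-\theta_0\le0)$. The second comes from differentiating $\Pr(\theta_1>\theta_0)$. That probability is smooth in the observed means and equals $1/2$ when they agree. At $\bar y_0=0$ it equals
$$1-E(1-\theta_1)^{n+1}=1-\prod_{i=n+1}^{2n+1}\frac{i-n\bar y_1}{i+1}.$$

The braces equal $55/60$ for $n=1$ and $61/60$ for $n=2$. Also $B=1/9+O(h)$. Fix a small $h$ and let $\delta\downarrow0$. By continuity $\xi(2)>\xi(1)$, so the algorithm returns $1$ whenever its maximum sample size is at least $n_0$. Theorem 3 shows that the true value is $n_{\min}\sim B/\delta\to\infty$.

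Theorem 1 gives a valid finite procedure. Check every positive integer $n<n_0$, and return one more than the last $n$ with $\xi(n+1)<\xi(n)$, or $1$ if there is none. The same procedure applied to $\underline\xi$ returns $n^*_{\min}$.

## 5 Demonstration with a Dose Optimization Trial

Section 6.1 of [BJ] compares two doses using Jeffreys priors, $e=0$ and a non-inferiority margin that is $\theta^*=-0.05$ in our notation. It recommends 95 patients per arm.

Here $n_0=4.5/0.05=90$. By Corollary 1, every increase beyond 95 patients raises the worst-case confidence. Each posterior is also stochastically increasing in its observed mean. Hence the worst-case confidence at $n=95$ is a lower bound for every trial with $n\ge95$ in which the lower dose has an observed response rate at least that of the higher dose.

## 6 Discussion

We have replaced the existence statements for $n$-coherence by an explicit bound, and shown that its order is optimal for worst-case binary designs. We do not claim that $7/2$ is the best constant, and Theorem 3 shows that particular designs can have much smaller thresholds.

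Two questions remain. One is whether the dependence on the prior can be removed when the prior is common and the margin is positive. The other is which nonconjugate priors admit a threshold that is uniform up to the boundary.

## Appendix A

### A.1 Derivatives with Respect to a Shape Parameter

Let $Z_1,Z_2$ be independent standard exponential variables. Then $U=Z_1/(Z_1+Z_2)$ is uniform and independent of $Z_1+Z_2$, and $E(Z_1+Z_2)^{-1}=1$. Hence, for $h\ge0$,
$$E\frac{h(U)}{Z_1}=\int_0^1\frac{h(t)}t\,dt,\qquad E\frac{h(U)}{Z_2}=\int_0^1\frac{h(t)}{1-t}\,dt.\tag{A.1}$$
We also use two elementary facts, valid for $z,P,Q>0$ and real $\lambda$:
$$\frac1z\le\frac1{1-\exp(-z)}\le1+\frac1z,\qquad \frac{PQ}{P+Q}\le(1-\lambda)^2P+\lambda^2Q.\tag{A.2}$$
Write $R=1-\exp(-Z_1/\alpha)$, and let $f$ denote the density of $X$.

**Lemma 1.** *(a) Let $X\sim\mathrm{Beta}(\alpha,\beta)$, $N=\alpha+\beta$ and $A=1-\exp(-Z_2/N)$. For $0<x<1$ and $u=Nx/\alpha$,*
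$$w_{\alpha,\beta}(x):=\frac{\partial_\alpha\Pr(X>x)}{f(x)}=\frac{x(1-x)}{\alpha N}\,E\frac1{A+(1-A)xR},\tag{A.3}$$
$$(1-x)(2+\log u)\le2Nw_{\alpha,\beta}(x)\le(1-x)(1+u)+\frac3{4\alpha}.\tag{A.4}$$

*(b) Let $X\sim\mathrm{Gamma}(\alpha,1)$. For $x>0$, $u=x/\alpha$ and $0<r\le1$,*
$$w_\alpha(x):=\frac{\partial_\alpha\Pr(X>x)}{f(x)}=\frac1\alpha\,E\frac1{R+Z_2/x},\tag{A.5}$$
$$2w_\alpha(x)\ge2+\log u,\qquad 2r\,w_\alpha(x)\le1+r^2u+\frac2{3\alpha}.\tag{A.6}$$

**Proof of Lemma 1.** *Representations.* In (a), set $\Phi(c)=\int_0^ct^{N-1}(1-t)^{-1}dt$. We claim that
$$\partial_\alpha\Pr(X>x)=\int_0^xf(z)\,\Phi\Big(\frac{1-x}{1-z}\Big)dz.$$
Integrate both sides against $m(1-x)^{m-1}$ for an integer $m\ge1$. The left side gives
$$-\partial_\alpha E(1-X)^m=E(1-X)^m\sum_{i=0}^{m-1}\frac1{N+i}.$$
The right side gives $E(1-X)^m\int_0^1t^{N-1}(1-t^m)(1-t)^{-1}dt$, which is the same. Moments determine an integrable function on $(0,1)$, so the claim holds almost everywhere.

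Now substitute $\rho=z(1-x)/\{x(1-z)\}$. Then $c=(1-x)/(1-z)=1-x+x\rho$ and $f(z)c^Ndz=f(x)x(1-x)\rho^{\alpha-1}d\rho$. Therefore
$$w_{\alpha,\beta}(x)=x(1-x)\int_0^1\!\!\int_0^1\frac{\rho^{\alpha-1}t^{N-1}}{1-t+tx(1-\rho)}\,dt\,d\rho .$$
This is (A.3), and by continuity it holds for every $x$.

In (b), the forward equation of the gamma process reads
$$\partial_\alpha\Pr(X>x)=\int_0^xf(z)\int_{x-z}^\infty\frac{\exp(-t)}t\,dt\,dz.$$
Indeed, both sides have Laplace transform $(1+s)^{-\alpha}s^{-1}\log(1+s)$. The inner integral equals $\exp(z-x)\,E(x-z+Z_2)^{-1}$, and substituting $z=x\rho$ gives (A.5).

*Lower bounds.* Since $R\le Z_1/\alpha$ and $A\le Z_2/N$, both $Nw_{\alpha,\beta}(x)/(1-x)$ and $w_\alpha(x)$ are at least
$$E\frac1{Z_1+Z_2/u}=\frac{u\log u}{u-1}\ge1+\frac12\log u.$$
The last step is the inequality between the logarithmic and arithmetic means of $1$ and $u$.

*Upper bound in (a).* By (A.2),
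$$P:=\frac1A-1\le \frac N{Z_2},\qquad Q:=\frac1{xR}-1\le\frac{1-x}x+\frac\alpha{xZ_1},$$
and
$$\frac1{A+(1-A)xR}=1+\frac{PQ}{1+P+Q}\le1+(1-U)^2P+U^2Q.$$
By (A.1), the expectation is at most $1+N/2+(1-x)/(3x)+\alpha/(2x)$. Since $x(1-x)+(1-x)^2/3\le3/8$, this proves (A.4).

*Upper bound in (b).* Apply (A.2) with $P=x/Z_2$, $Q=1/R$ and $\lambda=U^r$. This gives
$$\alpha w_\alpha(x)\le\frac1{2r+1}+\frac\alpha{2r}+xI(r),\qquad I(r)=\int_0^1\frac{(1-t^r)^2}{1-t}\,dt.$$
It remains to show $I(r)\le r/2$. Expanding $(1-t)^{-1}$ yields
$$\frac{I(r)}r=\sum_{i\ge1}\frac2i\Big(\frac1{i+r}-\frac1{i+2r}\Big).$$
Each term is concave on $(0,1]$, because $(i+2r)^3<4(i+r)^3$ there. Also $I(1)=I'(1)=1/2$, so $I(r)/r$ has zero derivative at $r=1$. Its maximum on $(0,1]$ is therefore $1/2$. $\square$

### A.2 A Pointwise Inequality for One Arm

Drop the arm index. Let $X$ have the posterior in Table 1, with density $f$. Let $\ell(x)=\bar y\log x+(1-\bar y)\log(1-x)$ for binary outcomes and $\ell(x)=\bar y\log x-x$ for counts. Define
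$$T(x)=-n\,\partial_n\log f(x)=n\{E\ell(X)-\ell(x)\},\qquad v(x)=\frac{n\,\partial_n\Pr(X>x)}{f(x)}.$$
Thus $v$ is the velocity of a quantile with respect to $\log n$. For a normal posterior under a flat prior it would equal $(\bar y-x)/2$.

**Lemma 2.** *For every $n>0$ and every $x$ interior to the support,*
$$\big|2nv(x)-n(\bar y-x)\big|\ \le\ T(x)+\kappa+\frac74.$$

**Proof of Lemma 2.** We use a standard property of log-concave densities (see Bobkov and Madiman, 2011). If $Y$ has density proportional to $\exp(-\Psi)$ on $\mathbb R$, with $\Psi$ smooth, convex and minimized at $y^*$, then
$$E\{\Psi(Y)-\Psi(y^*)\}\le E\{\Psi'(Y)(Y-y^*)\}=1.\tag{A.7}$$

**Case 1: Binary outcomes.** Put
$$k=n\bar y,\quad l=n-k,\quad\alpha=a+k,\quad\beta=b+l,\quad N=\alpha+\beta,$$
$$\mu=\frac\alpha N,\quad r=\frac nN,\quad u=\frac x\mu,\quad\tilde u=\frac{1-x}{1-\mu}.$$
Reflecting $X$ to $1-X$ swaps $a$ and $b$, preserves $T$, and reverses the sign of $2nv-n(\bar y-x)$. So it suffices to prove
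$$T+2nv-n(\bar y-x)\ge-\max(a,b)-7/4.$$

Applying (A.7) to $\operatorname{logit}X$ gives
$$\alpha E\log\frac X\mu+\beta E\log\frac{1-X}{1-\mu}\ge-1.$$
Both expectations are nonpositive by Jensen's inequality, so $\alpha,\beta$ may be replaced by $k,l$. Hence $T\ge-k\log u-l\log\tilde u-1$.

Next, $v=kw_{\alpha,\beta}(x)-lw_{\beta,\alpha}(1-x)$. By (A.4) and $rl\le\beta$,
$$2nv\ge rk(1-x)(2+\log u)-rlx(1+\tilde u)-3/4.$$
It is therefore enough to show $M\ge-\max(a,b)$, where
$$M=-k\{1-r(1-x)\}\log u-l\log\tilde u+rlx(1-\tilde u)+(2r-1)(k-nx).$$
Since $-\log z\ge1-z$, we have $M\ge M_0(x)$, where
$$M_0(x)=k\{1-r(1-x)\}(1-u)+l(1+rx)(1-\tilde u)+(2r-1)(k-nx).$$
Set
$$p_a=\frac a\alpha,\quad p_b=\frac b\beta,\quad\Delta=p_a-p_b,\quad s=1-r=\mu p_a+(1-\mu)p_b,\quad d=\mu-x.$$
Substituting $k=N\mu(1-p_a)$ and $l=N(1-\mu)(1-p_b)$ gives
$$M_0/N=-(2r-1)\mu(1-\mu)\Delta-\{\Delta(s+3r\mu)+rp_b\}d+r\Delta d^2.\tag{A.8}$$
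Adding $a/N=\mu p_b+\mu\Delta$ and regrouping,
$$(M_0+a)/N=p_b(\mu-rd)+\Delta\{\mu^2-3\mu d+d^2+s(\mu+x)(1-x)\}.\tag{A.9}$$
There are three possibilities.

1. Suppose $\Delta<0$. By (A.8), $M_0$ is concave, so it suffices to check the endpoints. By (A.9), $M_0(0)+a=N\mu(p_as-\Delta\mu)\ge0$. Directly, $M_0(1)=-k\beta/\alpha+(2-r)l\ge l-\beta=-b$.

2. Suppose $\Delta\ge0$ and $d\le0$. Every term on the right of (A.9) is nonnegative, so $M\ge-a$.

3. Suppose $\Delta\ge0$ and $d>0$. Then $d<\mu$, and
$$\mu-rd\ge sd,\quad(\mu+x)(1-x)\ge d,\quad s\ge p_ad,\quad\mu^2-3\mu d+d^2\ge-\tfrac54d^2.$$
Thus (A.9) is at least $(p_a^2-\frac54\Delta)d^2$. Since $\tilde u>1$, we also have
$$M-M_0\ge l(\tilde u-1-\log\tilde u)\ge l\,\frac{(\tilde u-1)^2}{2\tilde u}\ge\frac N2(1-p_b)d^2.$$
Adding the two bounds,
$$(M+a)/N\ge\Big(p_a^2-\frac54p_a+\frac12+\frac34p_b\Big)d^2>0.$$

This proves the binary case.

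**Case 2: Count outcomes.** Put $k=n\bar y$, $\alpha=a+k$, $N=b+n$, $r=n/N$ and $u=Nx/\alpha$. Note that $k(1/r-1)=b\bar y$.

Applying (A.7) to $\log X$ gives $0\ge\alpha E\log(NX/\alpha)\ge-1$. Hence
$$T+1\ge-k\log u+r\alpha(u-1).$$
Writing $w=w_\alpha(Nx)$, we have $v=(kw-nx)/N$, and so
$$F:=2nv-n(\bar y-x)=2rkw-2r^2\alpha u-k+r\alpha u.$$
The first bound in (A.6) gives
$$\begin{aligned}T+1+F&\ge(1-r)(2r\alpha u-k\log u-k)-ra\\&\ge(1-r)k(ru-\log u-1)-a\\&\ge k\log r-a\ \ge\ -b\bar y-a.\end{aligned}$$
The second bound in (A.6) gives
$$\begin{aligned}T+\tfrac53-F&\ge r^2(2\alpha-k)u-k\log u-r\alpha\\&\ge k(r^2u-\log u-r)-a\\&\ge k(1+2\log r-r)-a\ \ge\ -b\bar y-a.\end{aligned}$$
The last step uses $2\log r\ge r-1/r$ for $r\le1$. Thus $|F|\le T+\kappa+5/3$. $\square$

### A.3 Proof of Theorem 1

We prove (2), of which (1) is a special case. Let $T_j,v_j$ be the functions of Appendix A.2 for arm $j$, with sample size $n_j=\rho_jn$, evaluated at $\theta_j$. Put $T=\sum_jT_j$, $K_j=\kappa_j+7/4$ and $\xi(n)=\Pr(S>\theta^*)$. All probabilities and expectations are posterior ones. Since $ET=0$, differentiation gives
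$$n\xi'(n)=E\,[T\,1_{\{S\le\theta^*\}}].$$

For one arm, $v(x)f(x)=-E[T(X)1_{\{X>x\}}]$ and $E|XT(X)|<\infty$. Writing $\phi(X)=\phi(0)+\int_0^X\phi'$ and applying Fubini's theorem, we get
$$E[T(X)\phi(X)]=-E[v(X)\phi'(X)]\tag{A.10}$$
for every Lipschitz function $\phi$.

Let $\lambda=\min_jn_j/|\omega_j|$, and define
$$g(t)=\exp\{-2\lambda(\theta^*-t)\}\,1_{\{t\le\theta^*\}},\qquad\phi(t)=1_{\{t\le\theta^*\}}-g(t).$$
Then $\phi$ is Lipschitz and $\phi'=-2\lambda g$ almost everywhere. Applying (A.10) to each arm, conditionally on the others, yields
$$n\xi'(n)=E\Big[g(S)\sum_j(T_j+2\lambda\omega_jv_j)\Big].\tag{A.11}$$

Since $\lambda|\omega_j|/n_j\le1$, Lemma 2 implies
$$\big|2\lambda\omega_jv_j-\lambda\omega_j(\bar y_j-\theta_j)\big|\le T_j+K_j.$$
When this is inserted in (A.11), the terms $T_j$ cancel, and
$$n\xi'(n)\ge E\Big[g(S)\Big\{\lambda\delta-\sum_jK_j+\lambda(\theta^*-S)\Big\}\Big].$$
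Condition (2) says that $\lambda\delta\ge\sum_jK_j$. The integrand is then nonnegative, and it is positive on $\{S<\theta^*\}$. This event has positive probability because $S$ has a density and $\Pr(S\le\theta^*)>0$. $\square$

### A.4 Proof of Theorem 2

Let $G_\nu$ denote a $\mathrm{Gamma}(\nu,1)$ variable. If $L$ is a fixed integrable variable independent of $G_\nu$, then as $\nu\to\infty$ through integers,
$$\Pr(G_\nu+L>\nu)=\frac12+\frac{EL-1/3+o(1)}{\sqrt{2\pi\nu}}.\tag{A.12}$$
For $L=0$, this is the one-term Edgeworth expansion for a sum of exponential variables (Feller, 1971, Section XVI.4). The general case follows by dominated convergence. Indeed, by Stirling's formula, $\sqrt{2\pi\nu}$ times the density of $G_\nu-\nu$ is uniformly bounded and tends to $1$ pointwise.

We use two further observations. First, $nX\Rightarrow G_c$ if $X\sim\mathrm{Beta}(\alpha_n,\beta_n)$ with $\alpha_n\to c>0$ and $\beta_n/n\to1$. Second, if $\underline\xi(n)>\underline\xi(n')$ for integers $n<n'$, then $n^*_{\min}>n$.

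**Part (i).** Let $s=a_1+b_0$, and choose a rational $\gamma>1$ with $\gamma\tau<s-1/3$. For $z\in\{1,\gamma\}$ and $z\nu$ an integer, (A.12) gives
$$Q_z:=\Pr(G_{s+z\nu}>z\nu-z\tau)=\frac12+\frac{s-1/3+z\tau+o(1)}{\sqrt{2\pi z\nu}}.$$
The function $(s-1/3+z\tau)/\sqrt z$ is strictly decreasing on $[1,\gamma]$. So we may fix an integer $\nu>\tau$ such that $\gamma\nu$ is an integer and $Q_1>Q_\gamma$.

For integers $m\to\infty$, take $e=-1+1/m$ and $\delta=\tau/(\nu m)$, so that $\theta^*>-1$. At $n=z\nu m$, every admissible pair of means satisfies $n\bar y_1+n(1-\bar y_0)=z\nu$. Passing to subsequences on which $n\bar y_1$ converges shows that
$$n\theta_1+n(1-\theta_0)\Rightarrow G_{s+z\nu}$$
along every sequence of admissible pairs. Since $n(1+\theta^*)=z\nu-z\tau$, it follows that $\underline\xi(z\nu m)\to Q_z$. Hence $n^*_{\min}>\nu m=\tau/\delta$ for large $m$.

**Part (ii).** Let the common prior be $\mathrm{Beta}(a,b)$, and let $L$ be the difference of two independent copies of $G_a$. By (A.12), there is an integer $\nu$ with $\Pr(G_\nu+L>\nu)<1/2$. Choose $\eta\in(0,1)$ close enough to $1$ that
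$$Q:=\Pr(G_\nu+L>\eta\nu)<1/2.$$
Take $e=1/m$ and $\theta^*=\eta/m$. The choice $\bar y_0=0$ shows that $\limsup_m\underline\xi(\nu m)\le Q$.

Now let $n=\lfloor hm\rfloor$ with $0<h<1$. For every admissible pair, $\theta_1$ stochastically dominates an independent copy $\theta_0'$ of $\theta_0$. Since $n\theta^*\le h$,
$$\xi(n)\ge\tfrac12-\tfrac12\Pr(n|\theta_0'-\theta_0|\le h).$$
Every sequence of pairs has a subsequence of one of two kinds.

- Both $n\bar y_0$ and $n(1-\bar y_0)$ diverge. Then $\theta_0$ is asymptotically normal with $n^2\operatorname{Var}\theta_0\to\infty$, so the last probability tends to $0$.
- One of them converges. Then $n(\theta_0'-\theta_0)$ converges in law to a difference of independent copies of $G_c$, with $c\ge\min(a,b)$. By gamma additivity, the limiting probability is at most $\sup_x\Pr(|G_{\min(a,b)}-x|\le h)$.

This supremum tends to $0$ with $h$. So for a small fixed $h$, we have $\liminf_m\underline\xi(\lfloor hm\rfloor)>Q$. For large $m$ it follows that $n^*_{\min}>hm=h(1-\eta)/\delta$. $\square$

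### A.5 Proof of Theorem 3

The posterior is proportional to $\exp(-W)$ times the prior, where
$$W=n\sum_{j=0}^1\int_{\bar y_j}^{\theta_j}\frac{x-\bar y_j}{V(x)}\,dx\ \ge\ cn\min(\|\theta-\bar y\|^2,1)\tag{A.13}$$
for some $c>0$. Differentiation gives $n\xi'(n)=E[(W-EW)1_{H_0}]$.

We use Laplace's method. Put $\epsilon=n^{-1/2}$ and $\sigma^2=V_0+V_1$. For $\tau$ in a fixed bounded interval, substitute
$$\theta_0=\bar y_0+\epsilon z_0,\qquad\theta_1=\bar y_1+\epsilon z_1-\epsilon^2\tau.$$
The prior is proper and the normalizing constant has order $1/n$. By (A.13), the region $\|z\|>\log n$ therefore contributes $O(\epsilon^4)$ to all expectations below.

Define
$$W_0=\sum_j\frac{z_j^2}{2V_j},\quad C=\sum_j\frac{V_j'z_j^3}{3V_j^2},\quad W_1=-\frac{\tau z_1}{V_1}-C,\quad L=\sum_j\frac{(P_j-V_j')z_j}{V_j}.$$
Let $E_*$ denote expectation under independent $z_j\sim N(0,V_j)$. On $\|z\|\le\log n$, Taylor's theorem shows that $W$ and the posterior density relative to this normal law are, respectively,
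$$W_0+\epsilon W_1+\epsilon^2W_2\qquad\text{and}\qquad1+\epsilon(L-W_1)+\epsilon^2L_2,$$
up to errors $O(\epsilon^3(1+\|z\|)^9)$, uniformly in $\tau$. The polynomials $W_2$ and $L_2$ are even, because the substitution is invariant under $(\epsilon,z)\mapsto(-\epsilon,-z)$. Since $W_1$ and $L$ are odd, $EW=1+O(\epsilon^2)$.

**Step 1: Large $n\delta$.** Take $\tau=0$ and $\zeta=\sqrt n\,\delta/\sigma$, and let $\varphi$ be the standard normal density. Uniformly in $\delta$,
$$n\xi'(n)=E_*[(W_0-1)1_{\{z_1-z_0\le-\sigma\zeta\}}]+O(\epsilon)=\tfrac12\zeta\varphi(\zeta)+O(\epsilon).$$
For $\delta\le1$, (A.13) gives $W\ge cn\delta^2/2$ on $H_0$. So there is a constant $\zeta_0$ such that, for large $n$ and $\zeta\ge\zeta_0$, we have $W>EW$ throughout $H_0$ and hence $\xi'(n)>0$.

For $\zeta\le\zeta_0$, the main term above is at least $\epsilon\,n\delta\,\varphi(\zeta_0)/(2\sigma)$. Thus there are constants $K>\max(B,0)$ and $n_1$ such that, for all small $\delta$, $\xi'(n)>0$ whenever $n\ge n_1$ and $n\delta\ge K$.

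**Step 2: Bounded $n\delta$.** Take $\tau=n\delta\le K$, so that $H_1=\{z_1>z_0\}$. Let $\chi=\operatorname{sgn}(z_1-z_0)$. Then $n\xi'(n)=-\frac12E[\chi(W-EW)]$. The terms of order $1$ and $\epsilon^2$ vanish by parity, leaving
$$n\xi'(n)=-\frac\epsilon2E_*\big[\chi\{W_1+(W_0-1)(L-W_1)\}\big]+O(\epsilon^3).$$
If $g$ is positively homogeneous of degree $m$, polar coordinates give $E_*[(W_0-1)g]=\frac m2E_*g$. Hence
$$n\xi'(n)=-\frac\epsilon4E_*\big[\chi(L+C-\tau z_1/V_1)\big]+O(\epsilon^3).$$
Conditioning on $z_1-z_0$ gives
$$E_*[\chi z_j]=\pm\sqrt{\frac2\pi}\frac{V_j}\sigma,\qquad E_*[\chi z_j^3]=\pm\sqrt{\frac2\pi}\frac{V_j^2}\sigma\Big(3-\frac{V_j}{\sigma^2}\Big),$$
with the plus sign for $j=1$ and the minus sign for $j=0$. Therefore, uniformly for $n\delta\le K$,
$$2\sigma\sqrt{2\pi}\;n^{3/2}\,\xi'(n)=n\delta-B+O(1/n).\tag{A.14}$$

**Step 3: Conclusion.** Combine Step 1 with (A.14), and let $C'$ be a sufficiently large constant.

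- If $B>0$, then $\xi'(n)<0$ for $B/(2\delta)\le n\le B/\delta-C'$, and $\xi'(n)>0$ for $n\ge B/\delta+C'$.
- If $B=0$, then $\xi'(n)>0$ for $n\ge C'\delta^{-1/2}$.
- If $B<0$, then $\xi'(n)>0$ for $n\ge C'$.

These give the three assertions. $\square$

### A.6 Proof of Proposition 1

Let $f_j$ and $v_j$ be the posterior density and velocity of arm $j$. Differentiating $\Pr(\theta_1>\theta_0)$ one arm at a time gives
$$n\xi'(n)=\int\{v_1(x)-v_0(x)\}f_0(x)f_1(x)\,dx.$$
Since the prior is common and $\bar y_1>\bar y_0$, it suffices to show that $v(x)$ is strictly increasing in $\bar y$ for fixed $n$ and $x$.

As $\bar y$ increases, $N$ stays fixed, $k/\alpha=k/(a+k)$ increases strictly, and $R=1-\exp(-Z_1/\alpha)$ decreases pointwise. By (A.3) and (A.5), both $kw_{\alpha,\beta}(x)$ and $kw_\alpha(Nx)$ increase strictly. By symmetry, $lw_{\beta,\alpha}(1-x)$ decreases. The formulas for $v$ in Appendix A.2 complete the proof. $\square$
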